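# Second-order Stability and the Rank of Persistence Image Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological graph neural networks stack the persistence images of many filtrations into a tensor and process it with low-rank layers. Their guarantees take low rank as a hypothesis. We determine the rank needed along the filtration mode when images are normalized by the number of simplices and the loadings are shared by all graphs.

We first prove a *second-order stability theorem*: every pixel of a smooth persistence image is a difference of convex functions of the filtration, with curvature bounds independent of the complex and the coefficient field. For filtrations that project bounded $F$-dimensional node features on a random direction, root mean squared error $\varepsilon$ then requires rank $\Theta(\varepsilon^{-2(F-1)/3})$ for fixed $F$, and $F^{\Theta(\varepsilon^{-4/3})}$ for $F\ge\varepsilon^{-2}$. This holds in every fixed homological degree, and spherical harmonics attain it.

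Entrywise accuracy behaves differently. For one-hot features, filtration values in $[0,1]$ and $F\ge\exp(C/\varepsilon^2)$, the rank is $F^{\Theta(1/\varepsilon)}$ in degree zero. In higher degrees of clique complexes it is $F^{\exp(\tilde\Theta(1/\varepsilon))}$ in characteristic zero, and the lower bound holds over every field.

## 1 Introduction

Molecules, proteins and social networks are modeled as graphs, and their labels often depend on components and cycles that neighborhood aggregation misses. Persistent homology (PH) records such features along a filtration of the graph. Persistence images [1] turn this record into an array that a neural network can read. Since one filtration gives only one view, recent architectures use several [13, 30].

Wen, Chen and Chen [30] arrange the views as a *persistence image (PI) tensor* and control the size of their network, TTG-NN, through low-rank decompositions. The aim is to add filtrations without losing information or paying for each of them. Their error bound supports this aim once the feature tensor is assumed to have low Tucker rank. Two questions remain: (1) does PH itself force low rank, however large the graphs are, and (2) if so, what rank does a given accuracy require?

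Stability theorems [8, 22] do not determine the rank. They say that a pixel is a Lipschitz function of the filtration, whereas compressibility also depends on how its derivative varies. That derivative can jump whenever two nodes change order. On a graph with $N$ nodes, the order can change $\binom N2$ times along one line of filtrations.

In this paper, we answer both questions, in mean square and entrywise. Our contributions are the following.

1. We prove that the total size of these jumps obeys a bound linear in the number of simplices (Theorem 3.1). The reason is that the cumulative count of a persistence diagram is supermodular in the filtration.
2. For linear filtrations in a uniformly random direction, we find the optimal mean squared error at every rank above the feature dimension, up to constants independent of that dimension (Theorem 3.2). The error is of the same order as for a single ReLU neuron.
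3. For filtrations that depend on a node label, with sufficiently many labels, we find the entrywise rank (Theorem 3.4). It is exponential in $1/\varepsilon$ in degree zero. In higher degrees and characteristic zero it is doubly exponential, up to logarithmic factors in the top exponent. The proof also gives a nearly optimal quantum query lower bound for normalized Betti numbers (Corollary 3.5).

### 1.1 Related Work

**Stability and Topological Transforms.** First-order stability is proved in [8, 22] for diagrams and in [1] for images. Optimization of PH-based losses relies on local Lipschitz continuity and definability [6]. Theorem 3.1 adds a global, quantitative bound of second order. Its proof draws on the matroid view of persistence [21] and on the link between submodularity and convexity [15]. Linear filtrations in all directions form the persistent homology transform [28]. The number of directions that determine a shape exactly is bounded in [9] under geometric assumptions. Our approximation bounds assume only bounded features.

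**Low-rank Approximation.** Udell and Townsend [29] derive entrywise low rank from piecewise analytic latent variable models. The harmonic expansion and the linear widths of ReLU neurons are known [2, 20], and our mean-square lower bound adapts those computations. The new part of Theorem 3.2 is the matching upper bound for all complexes.

**Normalized Betti Numbers.** Components can be counted approximately by local exploration [7]. Elek [12], using Lück's determinant argument [17], showed that real Betti numbers of bounded-degree complexes are testable. Our entrywise upper bounds use these two ideas. Work on the quantum algorithm of [14] gives complexity-theoretic evidence of hardness for several related problems [16, 18, 24]. Our lower bound is unconditional, in the query model.

Its construction combines Tanner codes [25], Smolensky's argument for majority [23], probabilistic polynomials [26], and the link between secret sharing and approximate degree [5]. One step represents an approximate Reed–Muller code on $m$ variables at cost $O(\sqrt m\log m)$ per symbol. The same exponent appears in recent circuit bounds for the zeta transform [27], which we do not use.

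## 2 Preliminaries

**Problem Setting.** Let $\mathcal G$ be a graph with node set $V$ and features $x_v\in\mathbb R^F$, where $F\ge2$ and $\|x_v\|\le1$. The coordinates may be attributes or centrality scores. A vector $\theta\in\mathbb R^F$ defines the filtration function $f_\theta(v)=\langle\theta,x_v\rangle$. For one-hot features, $f_\theta$ is an arbitrary function of the node label.

**Persistent Homology.** Let $X$ be the clique complex of $\mathcal G$. (All our upper bounds hold for any finite simplicial complex on $V$.) Write $X[A]$ for the subcomplex induced by $A\subseteq V$. A function $f\in\mathbb R^V$ gives the sets $A_s=\{v:f(v)\le s\}$ and the filtration $X[A_s]$. Fix a field $\mathbb F$ and a degree $q\ge0$. Let $Dg_q(f)$ be the multiset of finite bars $(b,d)$ in degree $q$.

Let $\Xi$ be the number of simplices of dimension at most $q+1$, and let $\mu_v$ be the number of these that contain $v$. For $h\in\mathbb R^V$ we use the norms
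$$\|h\|_p^p=\frac1\Xi\sum_v\mu_v|h(v)|^p ,\qquad p=1,2 .$$
The weights $\mu_v/\Xi$ sum to at most $q+2$.

**Persistence Image Tensor.** A *pixel function* is a Schwartz function $g$ on $\mathbb R^2$ with $g(t,t)=0$ for all $t$. The normalized pixel is
$$z(f)=\frac1\Xi\sum_{(b,d)\in Dg_q(f)}g(b,d),\qquad z_{\mathcal G}(\theta)=z(f_\theta).$$
We call $g$ *nondegenerate* if $\partial_1g(0,0)\ne0$ and $g(0,1)\ne0$. In the usual persistence image, $g(b,d)$ is $d-b$ times the mass that a Gaussian centered at $(b,d-b)$ gives to a bounded rectangle. This is a nondegenerate pixel function.

Using $K$ filtrations, $Q$ degrees and $P\times P$ pixels gives the PI tensor $\mathcal Z\in\mathbb R^{K\times Q\times P\times P}$. Only the first mode grows as views are added, so we study
$$\mathcal Z=\mathcal C\times_1U+\mathcal E,\qquad U\in\mathbb R^{K\times R}. \tag{1}$$
The core $\mathcal C$ depends on the graph, and the loading matrix $U$ does not. Choosing $U$ for all filtrations at once means choosing an $R$-dimensional space of functions of $\theta$ that approximates every $z_{\mathcal G}$.

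## 3 Methodology: Low-Rank Structure of the PI Tensor

We first bound the curvature of a pixel. We then use this bound to construct loadings, and finally examine entrywise accuracy. The proofs are in Appendices A, B and C.

### 3.1 Second-order Stability

**Theorem 3.1.** *Let $g$ be a pixel function. There is a constant $C$, depending only on $g$, such that the following hold for every finite complex, field and degree.*

*(i) One can write $z=\Phi_+-\Phi_-$, where each $\Phi_\pm$ is $C$-Lipschitz for $\|\cdot\|_1$ and $\Phi_\pm-C\|\cdot\|_2^2$ is concave on $\mathbb R^V$. In particular, $z$ is a difference of convex functions.*

*(ii) For every $C^2$ path $f:I\to\mathbb R^V$ on a compact interval, the derivative of $\varphi=z\circ f$ has total variation*
$$\mathrm{TV}(\varphi')\le C\Big(\max_I\|f'\|_1+\int_I\big(\|f'\|_2^2+\|f''\|_1\big)\Big).$$

For example, interpolate linearly between two filtrations with values in $[0,1]$. The derivative of a normalized pixel then has total variation $O(q+1)$, however often the persistence pairing changes. No bound on node degrees is needed.

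### 3.2 Provable Mean-square Low-Rankness

Let $\theta$ be uniform on the sphere $\mathbb S$ of radius $\sqrt F$ in $\mathbb R^F$. With this scaling, $f_\theta(v)$ has variance $\|x_v\|^2$. Let $\mathcal H_k$ be the span of the spherical harmonics of degree at most $k$, and put
$$R_k=\dim\mathcal H_k=\binom{F+k-1}{k}+\binom{F+k-2}{k-1},\qquad \omega_k=\frac{k(k+F-2)}{F-1}.$$
Distances in the next theorem are taken in $L^2(\mathbb S)$ with the uniform probability measure.

**Theorem 3.2.** *Let $g$ be a pixel function. There are constants $c,C>0$, depending only on $g$ and $q$, such that the following hold for every field, every $F\ge2$ and every $k\ge1$.*

*(i) Every graph with $\|x_v\|\le1$ satisfies $\operatorname{dist}(z_{\mathcal G},\mathcal H_k)^2\le C\omega_k^{-3/2}$.*

*(ii) If $g$ is nondegenerate, there is a distribution of such graphs, each with $2q+3$ nodes, for which every space $\mathcal U$ of dimension at most $R_k$ satisfies $\mathbb E\operatorname{dist}(z_{\mathcal G},\mathcal U)^2\ge c\,\omega_k^{-3/2}$.*

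Since $\omega_{k+1}\le4\omega_k$, this determines the optimal error at every rank $R>F$. Two regimes follow for a small root mean squared error $\varepsilon$. For fixed $F$ we have $\omega_k\asymp k^2$ and $R_k\asymp k^{F-1}$. For $k\le F$ we have $k\le\omega_k\le2k$ and $(F/k)^k\le R_k\le(F+1)^k$. Table 1 compares the resulting ranks with those given by first-order stability, which yields only the squared error $O(\omega_k^{-1})$.

**Table 1.** Rank for root mean squared error $\varepsilon$.

| Regime | From first-order stability | Optimal (Theorem 3.2) |
|---|---|---|
| $F$ fixed | $O(\varepsilon^{-(F-1)})$ | $\Theta(\varepsilon^{-2(F-1)/3})$ |
| $F\ge\varepsilon^{-2}$ | $F^{O(\varepsilon^{-2})}$ | $F^{\Theta(\varepsilon^{-4/3})}$ |

To obtain (1), draw $\theta_1,\dots,\theta_K$ uniformly from $\mathbb S$. Let $U$ contain the values of an orthonormal basis of $\mathcal H_k$ at these points, and let $\mathcal C$ contain the harmonic coefficients of the pixels. Then every graph satisfies
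$$\mathbb E\,\frac{\|\mathcal E\|_{\mathrm{Fro}}^2}{KQP^2}\le C\omega_k^{-3/2},$$
where $C$ depends only on $Q$ and the pixel functions. Neither the size of the core nor the error depends on $K$ or on the size of the graph. By part (ii), fitting the loadings to the data distribution gains at most a constant factor in the worst case.

The compression is useful once $K>R_k$. It concerns the PI tensor before any learned layer. The residual $\mathcal E$ is an approximation error, and we do not claim that it behaves like independent noise.

### 3.3 Provable Limits of Entrywise Low-Rankness

A trained filtration need not resemble a random one. We therefore also consider loadings that are accurate for every filtration.

**Definition 3.3 (Entrywise rank).** Let $R_\infty(\varepsilon,F)$ be the least dimension of a space $\mathcal U$ of functions on $[0,1]^F$ with the following property. For every graph with one-hot features in $\mathbb R^F$, some $u\in\mathcal U$ satisfies $\sup_{\theta\in[0,1]^F}|z_{\mathcal G}(\theta)-u(\theta)|\le\varepsilon$.

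**Theorem 3.4.** *Let $g$ be a nondegenerate pixel function. There are $c,C,\varepsilon_0>0$, depending only on $g$, $q$ and the characteristic of $\mathbb F$, such that the following hold for $\varepsilon<\varepsilon_0$ and $F\ge\exp(C/\varepsilon^2)$.*

*(i) If $q=0$, then $F^{c/\varepsilon}\le R_\infty(\varepsilon,F)\le F^{C/\varepsilon}$.*

*(ii) If $q\ge1$, then $R_\infty(\varepsilon,F)\ge F^{\exp\left(c\,\varepsilon^{-1}/\log^2(1/\varepsilon)\right)}$.*

*(iii) If $q\ge1$ and $\mathbb F$ has characteristic zero, then $R_\infty(\varepsilon,F)\le F^{\exp(C/\varepsilon)}$.*

In mean square, the homological degree affects only constants. Entrywise, passing from components to cycles of the clique complex adds an exponential. The hard graphs for $q=1$ have bounded degree, which gives a second consequence.

**Corollary 3.5.** *There is an absolute constant $\Delta$ with the following property. Fix a field and let $\varepsilon$ be small enough. Suppose that a randomized or quantum algorithm has adjacency-list access to an arbitrary $N$-node graph of maximum degree $\Delta$. If it estimates the first Betti number of the clique complex within $\varepsilon N$ with probability $2/3$, then it makes $\exp(\Omega(\varepsilon^{-1}/\log^2(1/\varepsilon)))$ queries on some graph.*

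For quantum algorithms in characteristic zero, only the logarithms can be improved. By the eigenvalue count in Appendix C.1, phase estimation as in [14] needs only spectral resolution $\exp(-O(1/\varepsilon))$.

## 4 Conclusion

For bounded node features and random linear filtrations, approximate low rank of the normalized PI tensor is a consequence of PH itself. Second-order stability gives the optimal rank, and fixed harmonic loadings attain it. Accuracy for every label filtration is far more expensive above degree zero. Our entrywise bounds leave a factor $\log^2(1/\varepsilon)$ in the top exponent, and the upper bound for $q\ge1$ covers only characteristic zero. Future work could study other distributions of filtrations and test harmonic loadings in trained networks.

## Appendix A: Proof of Theorem 3.1

For $A,B\subseteq V$, define the space of relative cycles
$$L(A,B)=\{c\in C_{q+1}(X[B]):\partial c\in C_q(X[A])\},\qquad \nu(A,B)=\dim L(A,B).$$

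**Lemma A.1.** *The function $\nu$ has the following properties.*

*(a) $\nu(A\cap A',B\cap B')+\nu(A\cup A',B\cup B')\ge\nu(A,B)+\nu(A',B')$.*

*(b) Adding a node $v$ to $A$, to $B$, or to both changes $\nu$ by at most $\mu_v$.*

*(c) With $\kappa=\partial_1\partial_2g$, we have $z(f)=\Xi^{-1}\iint_{\mathbb R^2}\kappa(s,t)\,\nu(A_s,A_t)\,ds\,dt$.*

*Proof.* (a) The space $L(A\cap A',B\cap B')$ is the intersection of $L(A,B)$ and $L(A',B')$. The space $L(A\cup A',B\cup B')$ contains their sum.

(b) Each new $q$-simplex of $X[A]$ removes one linear constraint. Each new $(q+1)$-simplex of $X[B]$ adds one unknown.

(c) Order the simplices by entry time and apply the standard column reduction to $\partial_{q+1}$. This gives a triangular basis $(c_\tau)$ of $C_{q+1}(X)$ in which the nonzero boundaries $\partial c_\tau$ have distinct last simplices. Let $d_\tau$ be the entry time of $\tau$. Let $b_\tau$ be the entry time of the last simplex of $\partial c_\tau$, or $-\infty$ if $\partial c_\tau=0$. Then $b_\tau\le d_\tau$, and the pairs with $-\infty<b_\tau<d_\tau$ form $Dg_q(f)$.

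By triangularity and the distinctness of last simplices, $L(A_s,A_t)$ is spanned by the $c_\tau$ with $b_\tau\le s$ and $d_\tau\le t$. The double integral in (c) therefore equals $\sum_\tau\int_{b_\tau}^\infty\int_{d_\tau}^\infty\kappa\,dt\,ds$. A term equals $g(b_\tau,d_\tau)$ if $b_\tau$ is finite and is zero otherwise. Terms with $b_\tau=d_\tau$ also vanish. ∎

**Part (i).** For an integrable kernel $\eta$, put
$$\Phi_\eta(f)=\frac1\Xi\iint\eta(s,t)\,\nu(A_s,A_t)\,ds\,dt,\qquad [\eta]=\sup_s\int|\eta|\,dt+\sup_t\int|\eta|\,ds .$$
Changing $f(v)$ by $a$ changes $A_s$ only for $s$ in an interval of length $|a|$. By Lemma A.1(b),
$$\Phi_\eta\text{ is Lipschitz in }f(v)\text{ with constant }[\eta]\,\mu_v/\Xi. \tag{2}$$
Let $\kappa_\pm=\max(\pm\kappa,0)$ and $\Phi_\pm=\Phi_{\kappa_\pm}$. Then $z=\Phi_+-\Phi_-$, and (2) gives the Lipschitz claim.

Fix $\eta\in\{\kappa_+,\kappa_-\}$. Let $\tilde\Phi$ be the convolution of $\Phi_\eta$ with a smooth, compactly supported probability density on $\mathbb R^V$, and let $H$ be its Hessian. We establish two properties of $H$.

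First, the sublevel sets of $\max(f_1,f_2)$ and $\min(f_1,f_2)$ are the intersections and unions of those of $f_1$ and $f_2$. Since $\eta\ge0$, Lemma A.1(a) gives
$$\Phi_\eta(\max(f_1,f_2))+\Phi_\eta(\min(f_1,f_2))\ge\Phi_\eta(f_1)+\Phi_\eta(f_2).$$
Convolution preserves this inequality. Hence $H_{uv}\ge0$ for $u\ne v$.

Second, put $\eta_a(s,t)=\eta(s+a,t+a)$. Adding a constant to $f$ shifts all sublevel sets, so
$$\Phi_\eta(f+a\mathbf 1)-\Phi_\eta(f)=\Phi_{\eta_a-\eta}(f).$$
Also $|\eta_a-\eta|\le|\kappa_a-\kappa|$, which gives $[\eta_a-\eta]\le|a|\,[\partial_1\kappa+\partial_2\kappa]$. Apply (2), convolve, divide by $a$ and let $a\to0$. This yields $|\sum_vH_{uv}|\le C\mu_u/\Xi$.

For every $h\in\mathbb R^V$, these two properties imply
$$h^\top Hh=\sum_u\Big(\sum_vH_{uv}\Big)h(u)^2-\frac12\sum_{u\ne v}H_{uv}\big(h(u)-h(v)\big)^2\le C\|h\|_2^2. \tag{3}$$
So $\tilde\Phi-C\|\cdot\|_2^2$ is concave. As the support of the density shrinks, $\tilde\Phi$ converges uniformly to $\Phi_\eta$, and concavity passes to the limit.

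**Part (ii).** By (2) and (3), the function $\tilde\varphi=\tilde\Phi\circ f$ satisfies
$$|\tilde\varphi'|\le C\|f'\|_1,\qquad \tilde\varphi''\le M:=C\big(\|f'\|_2^2+\|f''\|_1\big).$$
Thus $|\tilde\varphi''|\le2M-\tilde\varphi''$, and
$$\int_I|\tilde\varphi''|\le2\int_IM+2C\max_I\|f'\|_1.$$
The total variation of the derivative is lower semicontinuous under uniform convergence of functions. Pass to the limit and add the bounds for $\Phi_+$ and $\Phi_-$. ∎

## Appendix B: Proof of Theorem 3.2

We use standard facts on spherical harmonics [10]. The harmonics of degree $j$ form a space of dimension $n_j$, which is nondecreasing in $j$. On the unit sphere their Laplace eigenvalue is $-\lambda_j$, where $\lambda_j=(F-1)\omega_j$. Let $\gamma_j$ be the associated Gegenbauer polynomial with $\gamma_j(1)=1$. It satisfies $|\gamma_j|\le1$ on $[-1,1]$. For $y\in L^2(\mathbb S)$, let $W_j(y)$ be the squared norm of its component of degree $j$.

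Let $(\theta,\theta')$ be a uniformly random orthogonal pair in $\mathbb S$, and put $\theta(\alpha)=\theta\cos\alpha+\theta'\sin\alpha$. The quantity
$$S_y(\delta)=\mathbb E\big[y(\theta(\alpha+\delta))-2y(\theta(\alpha))+y(\theta(\alpha-\delta))\big]^2$$
does not depend on $\alpha$.

**Lemma B.1.** *Let $p\in\{3,4\}$. If $S_y(\delta)\le M\delta^p$ on $[0,\pi]$, then $\operatorname{dist}(y,\mathcal H_k)^2\le CM\omega_k^{-p/2}$ for an absolute constant $C$.*

*Proof.* The Funk–Hecke formula gives
$$S_y(\delta)=\sum_jW_j(y)\big(6-8\gamma_j(\cos\delta)+2\gamma_j(\cos2\delta)\big).$$
Each bracket is nonnegative, since it is the value of $S$ at a harmonic of norm one.

Now let $\delta$ be the random geodesic displacement under the heat kernel of the unit sphere at time $\tau=2/\lambda_{k+1}$. Then $\mathbb E\gamma_j(\cos\delta)=e^{-\tau\lambda_j}$. For $j>k$, the expected bracket is at least $4-8e^{-2}>1$. Hence $\operatorname{dist}(y,\mathcal H_k)^2\le M\,\mathbb E\delta^p$.

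From $\gamma_1(u)=u$ and $\gamma_2(u)=(Fu^2-1)/(F-1)$ we get
$$\mathbb E(1-\cos\delta)^2=1-2e^{-(F-1)\tau}+\tfrac1F+\big(1-\tfrac1F\big)e^{-2F\tau}.$$
As a function of $\tau$, this vanishes at zero together with its derivative, and its second derivative is at most $4F^2$. It is therefore at most $2F^2\tau^2$. Since $\delta^2\le\frac{\pi^2}2(1-\cos\delta)$ and $F\tau\le4/\omega_k$, we obtain $\mathbb E\delta^4\le C\omega_k^{-2}$. Hölder's inequality covers $p=3$. ∎

**Part (i).** Put $\varphi(\alpha)=z_{\mathcal G}(\theta(\alpha))$ and $r(v)=|\langle\theta,x_v\rangle|+|\langle\theta',x_v\rangle|$. The first two derivatives of $\alpha\mapsto f_{\theta(\alpha)}(v)$ are bounded by $r(v)$. On $[-\pi,3\pi]$, Theorem 3.1 gives
$$\|\varphi'\|_\infty\le C\|r\|_1,\qquad \mathrm{TV}(\varphi')\le C\big(\|r\|_1+\|r\|_2^2\big).$$
The second difference of $\varphi$ at $\alpha$ with step $\delta$ has absolute value at most $2\delta\|\varphi'\|_\infty$. It is also at most $\delta$ times the variation of $\varphi'$ on $[\alpha-\delta,\alpha+\delta]$. Multiplying the two bounds and integrating over $\alpha\in[0,2\pi]$ gives
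$$S_{z_{\mathcal G}}(\delta)\le C\delta^3\,\mathbb E\big[\|r\|_1(\|r\|_1+\|r\|_2^2)\big].$$
We have $\mathbb E\langle\theta,x_v\rangle^4\le3$, and the weights in the norms sum to at most $q+2$. By Hölder's inequality, the expectation is bounded in terms of $q$ alone. Lemma B.1 with $p=3$ proves (i).

**Part (ii).** Take the complete multipartite graph with $q+1$ parts of size two and one part of size one. Its clique complex is a cone over a $q$-sphere. Give the apex the feature $0$, and give all other nodes the same uniformly random unit vector $x$. Put $t=\langle\theta,x\rangle$.

The only finite bar is $(t,0)$, and it is present exactly when $t<0$. With $a=\partial_1g(0,0)\ne0$, we get
$$\Xi\,z_{\mathcal G}(\theta)=g(t,0)\mathbf 1[t<0]=\tfrac a2t-\tfrac a2|t|+\psi(t), \tag{4}$$
where $\psi'$ is bounded and Lipschitz. The linear term lies in $\mathcal H_k$. For $y=\psi(t)$, the same moment bound gives $S_y(\delta)\le C\delta^4$. By Lemma B.1, $\psi(t)$ is within $C/\omega_k$ of $\mathcal H_k$. It remains to treat $|t|$.

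The variable $u=t/\sqrt F$ has density $\rho(u)=c_F(1-u^2)^{(F-3)/2}$, where $c_F\asymp\sqrt F$. The Gegenbauer equation is $(\rho(1-u^2)\gamma_j')'=-\lambda_j\rho\gamma_j$. Green's identity for $\gamma_j$ and $\gamma_1$ on $[0,1]$ gives
$$\int_0^1u\,\gamma_j\,\rho\,du=-\frac{c_F\gamma_j(0)}{\lambda_j-\lambda_1}.$$
Since $\int_{-1}^1\gamma_j^2\rho=1/n_j$, for even $j=2i\ge2$ we have
$$W_j(|t|)=\frac{4Fc_F^2\,n_j\gamma_j(0)^2}{(\lambda_j-\lambda_1)^2}\asymp\omega_j^{-2}\,n_j\gamma_j(0)^2 .$$
In terms of rising factorials,
$$|\gamma_j(0)|=\frac{(1/2)_i}{((F-1)/2)_i},\qquad n_j=\frac{2j+F-2}{j+F-2}\cdot\frac{(F-1)_j}{j!}.$$
The duplication formula, together with $\Gamma(s+\frac12)/\Gamma(s)\asymp\sqrt s$ for $s\ge\frac12$, then gives
$$n_j\gamma_j(0)^2=\frac{2j+F-2}{j+F-2}\cdot\frac{(1/2)_i}{i!}\cdot\frac{(F/2)_i}{((F-1)/2)_i}\asymp\sqrt{\frac{j+F}{jF}}\asymp\frac{\omega_j^{1/2}}{j}.$$
Thus $W_j(|t|)\asymp\omega_j^{-3/2}/j$ for even $j\ge2$, with absolute constants.

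Let $\mathcal U'=\mathcal U+\mathcal H_k$, so that $\dim\mathcal U'\le2R_k\le4kn_k$. Let $\Pi'$ and $\Pi_j$ be the projections on $\mathcal U'$ and on the harmonics of degree $j$. Put $a_j=\operatorname{tr}(\Pi'\Pi_j)/n_j\in[0,1]$. By the addition theorem, the second moment operator of the random function $|t|$ is $\sum_j(W_j(|t|)/n_j)\Pi_j$. Therefore
$$\mathbb E_x\operatorname{dist}(|t|,\mathcal U')^2=\sum_jW_j(|t|)(1-a_j).$$
From $\sum_jn_ja_j=\dim\mathcal U'$ we get $\sum_{j\ge k}a_j\le4k$. The interval $[2k,12k]$ contains more than $5k$ even integers $j$, and each has $W_j(|t|)\ge c\,\omega_k^{-3/2}/k$. So the last sum is at least $c\,\omega_k^{-3/2}$.

By (4) and the triangle inequality,
$$\big(\mathbb E\operatorname{dist}(z_{\mathcal G},\mathcal U)^2\big)^{1/2}\ge c\,\omega_k^{-3/4}-C\omega_k^{-1}.$$
Because $\omega_k\ge k$, this proves (ii) for all $k\ge k_0$, with $k_0$ independent of $F$. For $k<k_0$, use the bound at $k_0$ together with $\omega_{k_0}\le k_0^2$ and $\omega_k\ge1$. ∎

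## Appendix C: Proofs of Theorem 3.4 and Corollary 3.5

### C.1 Upper Bounds

We approximate $\nu(A,B)$ within $C\varepsilon\Xi$ by a polynomial of some degree $k$ in the indicators $\mathbf 1[v\in A]$ and $\mathbf 1[v\in B]$.

**Degree zero.** The number $\nu(A,B)$ equals the number of edges in $B$, minus $|B\setminus A|$, plus the number of components of $\mathcal G[B]$ disjoint from $A$. The first two terms have degree at most two.

Give a node set the volume $\sum_v(1+\deg v)$. At most $2\varepsilon\Xi$ components have volume above $1/\varepsilon$, and we discard them. For any other connected set, being a component disjoint from $A$ is a product of at most $2/\varepsilon$ indicators or their complements. So $k=O(1/\varepsilon)$.

**Higher degrees in characteristic zero.** Here $\nu(A,B)$ is the number of $(q+1)$-simplices in $B$ minus $\operatorname{rank}M$. The matrix $M$ is $\partial_{q+1}$ with the rows in $X[A]$ and the columns outside $X[B]$ set to zero. Its entries have degree at most $2q+3$ in the indicators.

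Also set to zero the rows in which $\partial_{q+1}$ has more than $1/\varepsilon$ nonzero entries. This changes the rank by at most $(q+2)\varepsilon\Xi$ and ensures that $\|M\|^2\le\Lambda:=(q+2)/\varepsilon$.

The nonzero eigenvalues of $M^\top M$ have sum at most $(q+2)\Xi$. Their product is a positive integer, being a coefficient of the characteristic polynomial up to sign. Taking logarithms shows that at most $(q+2)\varepsilon\Xi$ of them lie below $e^{-1/\varepsilon}$. For $j=\lceil\Lambda e^{1/\varepsilon}\log(1/\varepsilon)\rceil$, the polynomial
$$\operatorname{tr}\big(I-(I-M^\top M/\Lambda)^j\big)$$
is therefore within $C\varepsilon\Xi$ of the rank. So $k=\exp(O(1/\varepsilon))$.

**From polynomials to rank.** Round each $\theta_i$ down to a multiple $\tilde\theta_i$ of $\varepsilon$. By (2), this changes $z_{\mathcal G}$ by $O(\varepsilon)$. By Lemma A.1(c), $z_{\mathcal G}$ is then within $O(\varepsilon)$ of a polynomial of degree $k$ in the $O(F/\varepsilon)$ distinct functions $\mathbf 1[\tilde\theta_i\le s]$. These polynomials span a space of dimension at most $F^{2k}$. Rescaling $\varepsilon$ proves both upper bounds.

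### C.2 From Approximate Degree to Rank

A *switched graph* on $n$ bits has some of its nodes marked by pairs $(i,b)\in[n]\times\{0,1\}$. On input $y\in\{0,1\}^n$, a node marked $(i,b)$ gets filtration value $0$ if $y_i=b$ and $1$ otherwise. Unmarked nodes get the value $0$. Let $\zeta(y)$ be the resulting pixel. The next lemma is the pattern matrix method [19].

**Lemma C.1.** *Let $J=\lfloor(F-1)/(2n)\rfloor\ge1$. If every polynomial of degree below $k$ is more than $2\varepsilon$ from $\zeta$ in the supremum norm, then*
$$R_\infty(\varepsilon,F)\ge\frac{\varepsilon^2J^k}{(\|g\|_\infty+\varepsilon)^2}.$$

*Proof.* Use one label for unmarked nodes, always with value $0$, and labels $(i,j,b)\in[n]\times[J]\times\{0,1\}$. For $Y\in\{0,1\}^{n\times J}$, let $\theta_Y(i,j,b)=\mathbf 1[Y_{ij}\ne b]$. For $(\mathbf j,e)\in[J]^n\times\{0,1\}^n$, give the nodes marked $(i,b)$ the label $(i,j_i,b\oplus e_i)$. The pixels of these graphs under these filtrations form the matrix
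$$Z\big[Y,(\mathbf j,e)\big]=\zeta\big((Y_{ij_i}\oplus e_i)_{i\le n}\big).$$
Let $T$ be its number of entries. Each argument of $\zeta$ occurs $2^{-n}T$ times.

By linear programming duality, there is a function $\psi$ with $\sum|\psi|=1$ and $\sum\psi\zeta>2\varepsilon$ whose Fourier coefficients $\hat\psi(S)$ vanish for $|S|<k$. Build $\Psi$ from $\psi$ as $Z$ is built from $\zeta$.

Expanding $\psi$ in characters and summing over $e$ shows that $\Psi\Psi^\top$ is diagonal in the characters of $Y$. Its nonzero eigenvalues have the form $T\hat\psi(S)^2J^{-|S|}$. Since $|\hat\psi(S)|\le2^{-n}$, we get $\|\Psi\|\le2^{-n}\sqrt T\,J^{-k/2}$.

If $Z'$ has rank $R$ and is entrywise within $\varepsilon$ of $Z$, then
$$2^{-n}T\varepsilon\le\langle\Psi,Z'\rangle\le\|\Psi\|\sqrt R\,\|Z'\|_{\mathrm{Fro}}\le2^{-n}TJ^{-k/2}\sqrt R\,(\|g\|_\infty+\varepsilon).\qquad∎$$

**The lower bound for $q=0$.** Take unmarked nodes $v_{i,a}$ for $i\in\mathbb Z_n$ and $a\in\{0,1\}$. For each $i,a,b$, add a node marked $(i,b)$ adjacent to $v_{i,a}$ and $v_{i+1,a\oplus b}$. The graph is connected and $\Xi=14n$. At time $0$ it has two components if $y$ has even parity, and one otherwise.

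Thus $\zeta=g(0,1)\mathbf 1[y\text{ even}]/(14n)$. Its distance from the polynomials of degree below $n$ is $|g(0,1)|/(28n)$. Apply Lemma C.1 with $k=n=\lfloor c/\varepsilon\rfloor$. Our assumption on $F$ gives $J\ge\sqrt F$ and hence $R_\infty\ge F^{k/2-1}$. This proves part (i).

### C.3 A Sparse Description of Low-degree Polynomials

Let $m$ be a large odd integer, and put
$$h=\frac{m-1}2,\qquad w=\Big\lfloor\frac{\sqrt m}{100}\Big\rfloor,\qquad \Omega=\{0,1\}^m,\qquad N_0=w2^m .$$
Functions $\Omega\to\mathbb F^w$ form a space of dimension $N_0$, and each has a unique expansion in the monomials $x^S=\prod_{i\in S}x_i$. Let $\mathcal P_j$ be the subspace of degree at most $j$. Then $\dim\mathcal P_h=N_0/2$. Since $\binom mj\le2^m/\sqrt m$, any $w$ consecutive degrees contribute at most $N_0/100$ dimensions.

Let $\Gamma$ be an integer matrix with $h+1$ rows and $m$ columns. Let $\Gamma_1$ consist of its first $h+1-w$ rows and $\Gamma_2$ of its last $w$ rows. Call $y:\Omega\to\mathbb F^m$ an *edge function* if each coordinate $y_i$ does not depend on $x_i$. Such a function has one unknown for each edge of the cube. Define
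$$\mathcal K=\{\Gamma_2y:\ y\text{ is an edge function and }\Gamma_1y(x)=0\text{ for all }x\}.$$

**Lemma C.2.** *For large $m$, there is a matrix $\Gamma$ with $\sum|\Gamma_{ij}|=O(m\log m)$ such that*
$$\dim(\mathcal K+\mathcal P_h)-\dim(\mathcal K\cap\mathcal P_h)\le N_0/50 .$$

*Proof.* Let $\ell$ be the characteristic of $\mathbb F$, or $2$ if the characteristic is zero. Choose the entries of $\Gamma$ independently. With probability $\beta=C_1(\log m)/m$, an entry is uniform on $\{0,\dots,\ell-1\}$. Otherwise it is zero.

We first show, by a first moment count as in [4], that a fixed square submatrix of order $a\in[m/3,m]$ has expected corank $O(1)$. It suffices to work over $\mathbb F_\ell$, since the corank over $\mathbb F$ is no larger. A row annihilates a given vector of weight $j$ with probability $\ell^{-1}+(1-\ell^{-1})(1-\beta)^j$.

Fix $\delta>0$ such that at most $e^{m/12}$ vectors have weight below $\delta m$, and take $C_1\ge\max(1/\delta,36)$.

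- For $j\ge\delta m$ we have $(1-\beta)^j\le1/m$. The vector lies in the kernel with probability at most $e^\ell\ell^{-a}$.
- For $1\le j<\delta m$, that probability is at most $\exp(-m\min(\beta j,1)/12)\le m^{-3j}+e^{-m/12}$. There are at most $(\ell m)^j$ vectors of weight $j$.

Summing, the expected size of the kernel is $O(1)$, and so is the expected corank.

A function $y=\sum_Sx^Sy_S$ is an edge function exactly when each vector $y_S$ is supported on $S^c$. Hence $\mathcal K=\bigoplus_Sx^SK_S$, where
$$K_S=\{\Gamma_2v:\ \operatorname{supp}v\subseteq S^c,\ \Gamma_1v=0\}.$$
The dimension of $K_S$ is the rank of $\Gamma$ minus the rank of $\Gamma_1$, both restricted to the columns $S^c$.

If $|S|\le h$, choose $h+1$ columns inside $S^c$. Then $w-\dim K_S$ is at most the corank of this square submatrix of $\Gamma$. If $|S|\ge h+w$, choose $h+1-w$ columns that include $S^c$. Then $\dim K_S$ is at most the corank of this square submatrix of $\Gamma_1$.

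By Markov's inequality, some $\Gamma$ has $\sum|\Gamma_{ij}|=O(m\log m)$ and makes the sum of these coranks $O(2^m)$. The remaining sets $S$ contribute at most $N_0/100$. Since $w\to\infty$, the lemma follows. ∎

Fix such a $\Gamma$. For $p:\Omega\to\mathbb Z$, put
$$D(p)=\dim\{u\in\mathcal K:\ pu\in\mathcal K\}.$$
Let $\chi$ be the indicator of $\{x:|x|\le h\}$. For $s\in\{0,1\}$, say that $p$ has *type $s$* if $p-s\chi$ is a polynomial of degree at most $w$ with integer coefficients.

**Lemma C.3.** *If $p$ has type $0$, then $D(p)\ge0.45N_0$. If $p$ has type $1$, then $D(p)\le0.05N_0$.*

*Proof.* The number $D(p)$ is the dimension of the intersection of $\mathcal K\oplus\mathcal K$ with the graph of multiplication by $p$. By Lemma C.2, replacing $\mathcal K$ with $\mathcal P_h$ changes it by at most $0.04N_0$. Make this replacement.

For type $0$, every $u\in\mathcal P_{h-w}$ qualifies, and $\dim\mathcal P_{h-w}\ge0.49N_0$.

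For type $1$, suppose that $u\in\mathcal P_{h-w}$ and $pu\in\mathcal P_h$. Then $\chi u\in\mathcal P_h$. A multilinear polynomial of degree at most $h$ that vanishes on a Hamming ball of radius $h$ is zero. Indeed, after moving the center to the origin, the evaluation matrix of the monomials is unitriangular.

The function $\chi u$ vanishes on the ball around $\mathbf 1$, so $\chi u=0$. Then $u$ vanishes on the ball around $\mathbf 0$, so $u=0$. The qualifying space therefore has dimension at most $\dim\mathcal P_h-\dim\mathcal P_{h-w}\le0.01N_0$. ∎

### C.4 Low-degree Polynomials Cannot Read the Type

Put $H=m^{2w}$ and $k=\lfloor\exp(w/(20\log m))\rfloor$. Let $L$ be the least integer with $2^{L-1}>H^5+1$, so that $L=O(\sqrt m\log m)$. Encode a function $p:\Omega\to\{0,\dots,2^L-1\}$ by its $n=L2^m$ binary digits.

**Lemma C.4.** *Let $m$ be large. Let $\Pi$ be a real polynomial of degree at most $k$ in these digits, with $|\Pi|\le2$ on $\{0,1\}^n$. Then there are $p$ of type $0$ and $p'$ of type $1$ with $\Pi(p)-\Pi(p')<1/10$.*

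*Proof. Step 1: interpolation.* We claim that for every $T\subseteq\Omega$ with $|T|\le k$, some integer polynomial $W$ of degree at most $w$ agrees with $\chi$ on $T$ and has coefficients of total absolute value at most $H$.

Fix $x'\in T$. Choose $e$ uniformly from $\{1,\dots,\lceil\log_2m\rceil+1\}$, and put each coordinate in a set $I$ independently with probability $2^{-e}$. The affine function $1-\sum_{i\in I}(x_i\oplus x_i')$ equals $1$ at $x'$.

Let $x$ be at distance $d\ge1$ from $x'$. For the value of $e$ with $d2^{-e}\in(1/4,1/2]$, the function vanishes at $x$ with probability at least $1/8$. Overall, it vanishes at $x$ with probability at least $1/(20\log m)$. By a union bound, some product of $w$ such functions vanishes on all of $T\setminus\{x'\}$.

Sum these products over the points $x'\in T$ with $\chi(x')=1$, and reduce to multilinear form. The coefficients have total absolute value at most $k(2m+1)^w\le H$.

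*Step 2: masking.* Let $\eta=H^{-2}$. For $|S|\le w$, let $a_S$ be independent random integers with the Fejér law
$$\Pr[a_S=j]=\frac{\sin^2(\pi\eta j)}{\pi^2\eta j^2}\quad(j\ne0),\qquad \Pr[a_S=0]=\eta .$$
Then $\mathbb Ee^{2\pi i\xi a_S}=\max(0,1-\|\xi\|/\eta)$, where $\|\xi\|$ is the distance from $\xi$ to $\mathbb Z$. Also $\Pr[|a_S|>H^4]\le H^{-2}$. For $s\in\mathbb Z$, define
$$p_s=\Big(2^{L-1}+s\chi+\sum_{|S|\le w}a_Sx^S\Big)\bmod2^L,\qquad \phi(s)=\mathbb E\,\Pi(p_s).$$
There are at most $H$ sets $S$. With probability at least $1-1/H$, the reduction modulo $2^L$ changes neither $p_0$ nor $p_1$, and these have types $0$ and $1$. If the lemma were false, we would therefore have
$$\phi(0)-\phi(1)\ge1/10-5/H. \tag{5}$$

*Step 3: $\phi$ varies slowly.* Each monomial of $\Pi$ reads $p$ at no more than $k$ points. So $\Pi$ is a linear combination of characters $\exp(2\pi i\sum_{x\in T}\xi_xp(x))$ with $|T|\le k$ and $\xi_x\in2^{-L}\mathbb Z$.

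At $p_s$, such a character has expectation equal to a constant times $e^{2\pi i\sigma s}$, where $\sigma=\sum_{x\in T}\xi_x\chi(x)$. The constant is zero unless $\|\sum_{x\in T}\xi_xx^S\|\le\eta$ for every $|S|\le w$. In that case, Step 1 gives
$$\|\sigma\|=\Big\|\sum_{x\in T}\xi_xW(x)\Big\|\le\eta H=1/H .$$
Thus $\phi$ extends to a finite exponential sum on $\mathbb R$ with frequencies in $[-1/H,1/H]$.

Bernstein's inequality gives $\sup_{\mathbb R}|\phi'|\le(2\pi/H)\sup_{\mathbb R}|\phi|$. Since $|\phi|\le2$ on $\mathbb Z$, we also have $\sup_{\mathbb R}|\phi|\le2+\frac12\sup_{\mathbb R}|\phi'|$. Hence $\sup_{\mathbb R}|\phi|\le3$ and $|\phi(0)-\phi(1)|\le6\pi/H$. This contradicts (5). ∎

### C.5 Realization as a Clique Complex

**The linear system.** Take two edge functions $y,y'$ as unknowns. At each $x\in\Omega$, impose
$$\Gamma_1y(x)=\Gamma_1y'(x)=0,\qquad u(x)=\Gamma_2y(x),\qquad \Gamma_2y'(x)=p(x)u(x).$$
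The solution space has dimension $D(p)$ plus a constant independent of $p$.

To multiply a coordinate $u_j(x)$ by a digit of $p(x)$, write $u_j(x)=v+v'$ with two new unknowns. Force $v=0$ if the digit is $0$, and force $v'=0$ if it is $1$. The product is then $v$. Horner's rule gives $p(x)u_j(x)$ with $O(L)$ additions. The system is now fixed, and $p$ only decides which unknown of each pair is forced to vanish.

Introduce copies and partial sums so that each equation has at most three distinct unknowns, with coefficients $\pm1$, and each unknown occurs in at most three equations. The new unknowns are determined by the old ones, so the dimension is unchanged. The size of the system is
$$O\big(2^m(m\log m+wL)\big)=O(2^mm\log m).$$

**The complex.** We pass from equations to homology in the spirit of [11]. Take an oriented circle for each equation. For each unknown, take an oriented sphere with one hole for each of its occurrences. Glue the boundary of each hole to the corresponding circle, with orientation given by the sign of the coefficient.

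Triangulate each piece with a bounded number of simplices, so that the circles are $3$-cycles and every simplex outside the boundary has an interior vertex. Let $X$ be the barycentric subdivision of the union. It is the clique complex of a graph whose degree is bounded by an absolute constant, and $\Xi=O(2^mm\log m)$.

A $2$-cycle of $X$ has a constant coefficient on each piece. Its boundary vanishes on a circle exactly when the corresponding equation holds. So $H_2(X)$ is the solution space with no unknown forced to vanish.

For each unknown that can be forced to vanish, mark one interior vertex of its piece so that the vertex has value $1$ exactly when the unknown is forced to vanish. Let $X_0$ be the subcomplex at time $0$. Then $\dim H_2(X_0)=D(p)+\text{const}$.

The deleted vertices are pairwise nonadjacent, their links are circles, and their number does not depend on $p$. Hence $H_2(X,X_0)$ has constant dimension and $H_1(X,X_0)=0$. Consider the exact sequence
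$$0\to H_2(X_0)\to H_2(X)\to H_2(X,X_0)\to H_1(X_0)\to H_1(X)\to0 .$$
It shows that $\dim H_1(X_0)$ and $\dim\ker(H_1(X_0)\to H_1(X))$ both equal $D(p)$ up to additive constants. The second number counts the bars $(0,1)$, which are the only finite bars. For $q=1$, the pixel is therefore
$$\zeta(p)=\text{const}+g(0,1)\,D(p)/\Xi .$$
For $q>1$, suspend the complex $q-1$ times with unmarked nodes. This gives a clique complex, shifts the bars to degree $q$, and changes $\Xi$ by a bounded factor.

**Proof of Theorem 3.4(ii).** We have $0\le D/N_0\le1$. By Lemmas C.3 and C.4, no polynomial of degree at most $k$ is within $1/10$ of $D/N_0$. So the distance from $\zeta$ to these polynomials exceeds
$$\frac{|g(0,1)|N_0}{10\,\Xi}\ge\frac{c}{\sqrt m\log m}.$$
Choose the largest odd $m$ for which the right side is at least $2\varepsilon$. Then $\sqrt m\asymp\varepsilon^{-1}/\log(1/\varepsilon)$, and
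$$k=\exp\big(\Omega(\varepsilon^{-1}/\log^2(1/\varepsilon))\big),\qquad n=\exp(O(\varepsilon^{-2})).$$
For $F\ge\exp(C/\varepsilon^2)$ we have $J\ge\sqrt F$, and Lemma C.1 gives $R_\infty(\varepsilon,F)\ge F^{k/2-1}$. ∎

**Proof of Corollary 3.5.** Use the graph of $X_0$, keeping the deleted vertices as isolated nodes. Its first Betti number is $D(p)+\text{const}$. Each adjacency list depends on $O(1)$ digits of $p$, so one graph query costs $O(1)$ digit queries.

Choose $m$ with $\sqrt m\asymp\varepsilon^{-1}/\log(1/\varepsilon)$ such that $\varepsilon N<N_0/10$. By Lemma C.3, thresholding the estimate accepts type $0$ with probability at least $2/3$ and type $1$ with probability at most $1/3$.

The acceptance probability of a randomized or quantum algorithm making $T$ digit queries is a polynomial of degree at most $2T$, with values in $[0,1]$ on all inputs [3]. Lemma C.4 then forces $2T>k$. ∎
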